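\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\ltl}{\textsf{LTL}}
\newcommand{\E}{\mathcal{I}}
\newcommand{\Y}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\PW}{\mathcal{P}^{\mathcal{W}}}
\newcommand{\SW}{\Sigma^{\mathcal{W}}_{\varphi}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\nx}{\mathord{\bigcirc}}
\newcommand{\ev}{\lozenge}
\newcommand{\alw}{\square}
\newcommand{\res}{\!\upharpoonright\!}
\newcommand{\mix}[3]{\langle #1,#2,#3\rangle}
\newcommand{\DC}{\mathcal{DC}}
\newcommand{\NDC}{\mathcal{NDC}}
\newcommand{\IDC}{\mathcal{IDC}}
\newcommand{\LDC}{\mathcal{LDC}}
\newcommand{\Sat}{\mathtt{Sat}}
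\newcommand{\Dep}{\mathsf{Dep}}
\newcommand{\Mix}{\mathsf{Mix}}
\newcommand{\Cut}{\mathsf{Cut}}
\newcommand{\clog}{\lceil\log_2 n\rceil}

\begin{document}

\begin{frontmatter}

\title{Identifying Minimal Independent Variable Sets for Traces and
Strategies with Few Solver Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An algorithm of Oca, Hermo and Bolotov partitions the $n$ system variables
of a linear temporal logic specification into minimal independent sets. It
makes $\Theta(n^2)$ calls to a model checker in the worst case. We compute
the same partition with at most $2n-2$ calls on formulae of linear size, and
with at most $\clog$ calls on formulae containing $O(n)$ copies of the
specification. The bound $\clog$ is exactly optimal for deterministic
black-box algorithms, whose queries use the specification only through
polynomially many substitution instances.

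We also solve the problem, left open by those authors, of finding the sets
that are minimal with respect to winning strategies instead of traces. One
call to a synthesis tool, on a formula with six copies of the specification,
is enough. Deciding whether the two partitions coincide is
2EXPTIME-complete, even when a winning strategy is supplied.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A specification of a reactive system in Linear Temporal Logic (\ltl) relates
variables set by the environment to variables set by the system. Deciding
whether it can be implemented is 2EXPTIME-complete \citep{PR89,R92}. It is
therefore useful to know whether the system variables fall into groups whose
behaviours can be chosen separately.

The algorithm $\DC$ of \citet{I18} and \citet{I24} finds such
\emph{independent} groups by inspecting the counterexamples of a model
checker, but its groups may be larger than necessary. \citet{OHB23} refine it
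into an algorithm $\NDC$. Their main theorem states that every set returned
by $\NDC$ is independent and minimal. For $n$ system variables, $\NDC$ makes
$\Theta(n^2)$ calls in the worst case. Its notion of minimality refers to all
models of the specification, including those that no winning strategy
produces. The authors leave minimality with respect to winning strategies
open, and expect it to be no easier than realisability.

We strengthen their theorem in both respects. Let $\varphi$ be any \ltl{}
formula with $n\geq 2$ system variables.
\begin{enumerate}
\item The minimal independent sets can be found with at most $2n-2$ calls to
a model checker. As in $\NDC$, each query has three copies of $\varphi$ and
size $O(|\varphi|)$. They can also be found with at most $\clog$ calls of
size $O(n|\varphi|+n^3)$ (Theorem~\ref{thm:upper}).
\item Consider deterministic algorithms that access $\varphi$ only by placing
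polynomially many substitution instances of it in each query, as $\NDC$ and
our algorithms do. They need $\clog$ calls in the worst case, and $(n-1)/c$
calls if each query has at most $c$ instances (Theorem~\ref{thm:lower}). In
this class, the logarithmic bound is thus exact, and the linear bound is
optimal up to a constant factor for three-copy queries.
\item The sets that are minimal with respect to winning strategies can be
found with one call to a synthesis tool, on a formula of size
$O(|\varphi|+n^2)$ (Theorem~\ref{thm:strategy}). Deciding whether they are
the sets returned by $\NDC$ is 2EXPTIME-complete (Theorem~\ref{thm:hard}).
\end{enumerate}
The logarithmic algorithm pays for its few calls with larger queries, and we
do not claim that it runs faster. It rests on a characterisation of the
minimal sets that holds for any set of traces. Start from the singletons, and
repeatedly merge blocks that remain dependent when all variables outside
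their union are held fixed. A sequence of such merges may end in a partition
that is too coarse, but every \emph{longest} sequence ends in the minimal
independent sets.

\subsection*{Related Work}

The closest work is \citet{OHB23}. We know of no better published bound on
the number of calls, and of no earlier algorithm for the strategy-based
problem. \citet{FGP22} obtain an exact decomposition of B\"uchi automata by
enumerating subsets of the system variables, and also give a fast
approximation for formulae. Other notions of dependence in synthesis concern
dominant strategies \citep{FP20} or outputs that are determined by other
variables \citep{ABCF24}.

The relativised independence of Section~\ref{sec:within} is a multivalued
dependency in the sense of \citet{F77}, and Lemmas~\ref{lem:algebra}
and~\ref{lem:local} are standard properties of such dependencies
\citep{BFH77}. \citet{OKA08} factorise an explicitly given relation by
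recursively factorising selections of it. Our linear algorithm uses a related
idea. The propositional version of the problem is known as AND-decomposition
\citep{EP20}.

Our queries use several known devices. \citet{LJH08} let a SAT solver choose
a partition through control variables attached to three copies of a circuit.
\citet{MJ14} compute sets such as backbones with logarithmically many calls,
by maximising a count over many copies of a formula. Our contribution here is
a count whose maximisation yields the minimal independent sets. The lower
bound uses a halving argument of the kind familiar from bounded-query
complexity \citep{B91}. Finally, letting the system announce a play of the
environment is an idea of \citet{BSK17}, and exchanging the players is the
usual way of certifying unrealisability.

\section{Preliminaries}

\subsection*{Linear Temporal Logic}

We use the standard semantics of \ltl, writing $\nx$, $\ev$ and $\alw$ for
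next, eventually and always. A specification $\varphi$ has environment
variables $\E$ and system variables $\Y=\{y_1,\dots,y_n\}$, with $n\geq2$.
For $V\subseteq\Y$, we put $\overline V=\Y\setminus V$. A \emph{trace} is an
infinite sequence of sets of variables, and
$\Sigma_\varphi\subseteq(2^{\E\cup\Y})^\omega$ is the set of models of
$\varphi$. The size $|\varphi|$ counts the symbols and the declared variables
of $\varphi$, so $|\varphi|\geq|\E|+n$.

A \emph{call} $\Sat(\Psi)$ asks a model checker whether $\neg\Psi$ is valid.
The answer is \emph{none} if $\Psi$ is unsatisfiable, and an ultimately
periodic model of $\Psi$ otherwise. We assume nothing about which model is
returned.

\subsection*{Realisability and synthesis}

A \emph{strategy} is a function $\theta:(2^\E)^+\to2^\Y$. On an environment
play $E\in(2^\E)^\omega$, it produces the trace $\sigma^{\theta,E}$ whose
state $t$ is $E_t\cup\theta(E_0\cdots E_t)$. It is \emph{winning} if all
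these traces satisfy $\varphi$, in which case $\varphi$ is \emph{realisable}.
A \emph{counterstrategy} is a function $\kappa:(2^\Y)^*\to2^\E$ such that,
for every $Y\in(2^\Y)^\omega$, the trace with states
$\kappa(Y_0\cdots Y_{t-1})\cup Y_t$ violates $\varphi$.

We use two classical results. First, every \ltl{} formula has either a
winning strategy or a counterstrategy, and not both \citep{BL69}. Second,
realisability is 2EXPTIME-complete, and a finite-state winning strategy for a
realisable formula can be constructed in doubly exponential time
\citep{PR89,R92}. A \emph{synthesis tool} is any procedure that returns a
finite-state winning strategy for a realisable formula.

\subsection*{Independent sets and the algorithm $\NDC$}

Let $\alpha$ and $\beta$ be traces that agree on $\E$, and let
$V\subseteq\Y$. Their \emph{mixture} $\mix{\alpha}{V}{\beta}$ is the trace
that agrees with $\alpha$ on $\E\cup V$ and with $\beta$ on $\overline V$.

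\begin{definition}[Independent set]
\label{def:ind}
A set $V\subseteq\Y$ is independent in a set of traces $\Sigma$ if
$\mix{\alpha}{V}{\beta}\in\Sigma$ for all $\alpha,\beta\in\Sigma$ that agree
on $\E$. It is independent in $\varphi$ if it is independent in
$\Sigma_\varphi$.
\end{definition}

These mixtures are precisely the members of the join
$(\Sigma\res V)\bowtie(\Sigma\res\overline V)$ of the projections of $\Sigma$
to $\E\cup V$ and $\E\cup\overline V$, and they include every member of
$\Sigma$. Hence Definition~\ref{def:ind} is the join independence of
\citet{OHB23}, which they prove equivalent to the notion used by $\DC$.

The algorithm $\NDC$ grows a set $V$ one variable at a time. To choose the
next variable, it forces the two models being mixed to agree on more and more
variables of $\overline V$, each taken among those on which the latest
counterexample differs. This costs one call per variable. The variable that
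removes the last counterexample joins $V$. The total is $O(n^2)$ calls.

\begin{example}
Let $n=2m$ and $\varphi=\bigwedge_{i<m}\alw(y_i\leftrightarrow y_{i+1})$.
Starting from $\{y_1\}$, the algorithm $\NDC$ has to add $m-1$ variables.
Before each addition, the counterexamples may lead it to try all $m$
unconstrained variables. Such a run makes at least $m(m-1)=\Omega(n^2)$
calls.
\end{example}

\section{Independence within a set of variables}
\label{sec:within}

In this section and the next, $\Sigma$ is an arbitrary set of traces over
$\E\cup\Y$. Two traces \emph{differ only on} $K\subseteq\Y$ if they agree on
$\E\cup\overline K$.

\begin{definition}[Independence within a set]
Let $V,K\subseteq\Y$. The set $V$ is independent within $K$ if
$\mix{\alpha}{V}{\beta}\in\Sigma$ for all $\alpha,\beta\in\Sigma$ that differ
only on $K$. Otherwise, $V$ is dependent within $K$.
\end{definition}

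For $K=\Y$, this is Definition~\ref{def:ind}.

\begin{example}
\label{ex:running}
Up to renaming, \citet{OHB23} show the incompleteness of $\DC$ with
$\E=\{p\}$, $\Y=\{a,b,c,d\}$ and
\[
\varphi=\alw\bigl((p\to\nx(a\vee b))\wedge(\neg p\to\nx(c\vee d))\bigr).
\]
The minimal independent sets are $\{a,b\}$ and $\{c,d\}$. The models
$\alpha=\{p,b\}^\omega$ and $\beta=\{p,a\}^\omega$ differ only on $\{a,b\}$,
and $\mix{\alpha}{\{a\}}{\beta}=\{p\}^\omega$ is not a model. So $\{a\}$ is
dependent within $\{a,b\}$, although it is independent within $\{a,c,d\}$.
\end{example}

\begin{lemma}
\label{lem:algebra}
Let $K\subseteq\Y$.
\begin{itemize}
\item[(i)] The sets independent within $K$ are closed under complement,
intersection and union. They include $K$ and every set disjoint from $K$.
\item[(ii)] A set independent within $K$ is independent within every
$L\subseteq K$.
\end{itemize}
\end{lemma}

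\begin{proof}
Let $\alpha,\beta\in\Sigma$ differ only on $K$. Then
$\mix{\alpha}{K}{\beta}=\alpha$, and $\mix{\alpha}{V}{\beta}=\beta$ if
$V\cap K=\emptyset$. Closure under complement follows from
$\mix{\alpha}{\overline V}{\beta}=\mix{\beta}{V}{\alpha}$. If $U$ and $V$ are
independent within $K$, then $\gamma=\mix{\alpha}{U}{\beta}$ lies in $\Sigma$
and differs from $\beta$ only on $K$. Therefore
$\mix{\alpha}{U\cap V}{\beta}=\mix{\gamma}{V}{\beta}\in\Sigma$. Unions follow
by De Morgan's laws. Item (ii) holds because traces that differ only on $L$
also differ only on $K$.
\end{proof}

By item (i), the minimal non-empty subsets of $K$ that are independent within
$K$ form a partition $\PP_K$ of $K$. A subset of $K$ is independent within
$K$ exactly when it is a union of blocks of $\PP_K$. When
$\Sigma=\Sigma_\varphi$, we write $\PP(\varphi)$ for $\PP_\Y$. This is the
partition that $\NDC$ returns.

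The next lemma confines a witness of dependence to an independent superset.

\begin{lemma}
\label{lem:local}
Let $U$ be independent within $K$, and let $V\subseteq U$ be dependent within
$K$. Then $V$ is dependent within $K\cap U$.
\end{lemma}

\begin{proof}
Take $\alpha,\beta\in\Sigma$ that differ only on $K$ and satisfy
$\mix{\alpha}{V}{\beta}\notin\Sigma$. The trace
$\gamma=\mix{\alpha}{U}{\beta}$ lies in $\Sigma$ and differs from $\beta$
only on $K\cap U$. Since $V\subseteq U$, we have
$\mix{\gamma}{V}{\beta}=\mix{\alpha}{V}{\beta}\notin\Sigma$.
\end{proof}

\section{Properties that identify the minimal sets}

We give two descriptions of $\PP_\Y$, one for each algorithm. The first says
that adding a variable to $K$ creates only one new block.

\begin{lemma}
\label{lem:step}
Let $K\subseteq\Y$, $y\in\overline K$ and $K'=K\cup\{y\}$. The blocks of
$\PP_{K'}$ that do not contain $y$ are exactly the blocks of $\PP_K$ that are
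independent within $K'$.
\end{lemma}

\begin{proof}
Let $X\in\PP_K$ be independent within $K'$. A non-empty subset of $X$ that is
independent within $K'$ is independent within $K$ by
Lemma~\ref{lem:algebra}(ii), and so equals $X$. Thus $X\in\PP_{K'}$.

Conversely, let $U\in\PP_{K'}$ with $y\notin U$. Then $U$ is a subset of $K$
independent within $K$, so it contains some $X\in\PP_K$. If $X$ were
dependent within $K'$, it would be dependent within $U$ by
Lemma~\ref{lem:local}, and hence within $K$ by Lemma~\ref{lem:algebra}(ii).
This contradicts $X\in\PP_K$. So $X$ is independent within $K'$, and the
minimality of $U$ gives $U=X$.
\end{proof}

The second description is built only from assertions of dependence. A single
counterexample can certify many such assertions at once.

\begin{definition}[Merge sequence]
Let $\Q$ be a partition of $\Y$. A merge of $\Q$ is a non-empty union $K$ of
blocks of $\Q$ such that every block contained in $K$ is dependent within
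$K$. The partition $\Q/K$ is obtained by replacing these blocks with $K$.

Let $\Q_0$ be the partition into singletons. A merge sequence of length
$r\geq0$ is a sequence $K_1,\dots,K_r$ in which each $K_j$ is a merge of
$\Q_{j-1}$, where $\Q_j=\Q_{j-1}/K_j$. We say that it ends in $\Q_r$.
\end{definition}

Since $K$ is independent within $K$, a merge joins at least two blocks. A
merge sequence therefore has length at most $n-1$.

\begin{example}
\label{ex:merge}
In Example~\ref{ex:running}, every singleton is dependent. Hence $K_1=\Y$ is
a merge sequence. It cannot be extended, yet it ends in the wrong partition.
The longer sequence $K_1=\{a,b\}$, $K_2=\{c,d\}$ ends in the right one.
\end{example}

\begin{lemma}
\label{lem:exists}
Let $\Q$ be a partition of $\Y$, and let $V$ and $L$ be unions of blocks of
$\Q$. If $V$ is dependent within $L$, then $\Q$ has a merge $K\subseteq L$.
\end{lemma}

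\begin{proof}
Let $K$ be the union of all blocks that are dependent within $L$. We apply
Lemma~\ref{lem:algebra}(i) three times. Some block of $V$ is dependent within
$L$, so $K\neq\emptyset$. The blocks disjoint from $L$ are independent within
$L$, so $K\subseteq L$. The set $\overline K$ is a union of sets independent
within $L$, so $K$ is independent within $L$. By Lemma~\ref{lem:local}, every
block contained in $K$ is then dependent within $L\cap K=K$.
\end{proof}

\begin{lemma}
\label{lem:longest}
Every merge sequence of maximum length ends in $\PP_\Y$.
\end{lemma}

\begin{proof}
Let $K_1,\dots,K_r$ have maximum length, with partitions $\Q_0,\dots,\Q_r$.
Every block of $\Q_r$ is independent, since otherwise Lemma~\ref{lem:exists}
with $L=\Y$ would extend the sequence.

Say that a set \emph{crosses} $U$ if it meets both $U$ and $\overline U$. It
suffices to show that no $K_j$ crosses an independent set. Indeed, each block
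of $\Q_r$ is a singleton or one of the $K_j$, so it then has no non-empty
proper independent subset.

Suppose that $U$ is independent and that $j$ is the least index for which
$K_j$ crosses $U$. We construct a merge sequence of length $r+1$.

First we replace $K_j$ by two merges. No block of $\Q_{j-1}$ crosses $U$, so
$L=K_j\cap U$ and $L'=K_j\cap\overline U$ are non-empty unions of blocks of
$\Q_{j-1}$. Take a block $X\subseteq L$. It is dependent within $K_j$,
whereas $U$ is independent within $K_j$ by Lemma~\ref{lem:algebra}(ii). By
Lemma~\ref{lem:local}, $X$ is dependent within $L$. By
Lemma~\ref{lem:exists}, $\Q_{j-1}$ has a merge $M\subseteq L$. The same
argument for $\overline U$ gives a merge $M'\subseteq L'$. As $M$ and $M'$
are disjoint, $M'$ is also a merge of $\Q_{j-1}/M$. Thus
$K_1,\dots,K_{j-1},M,M'$ is a merge sequence of length $j+1$ that ends in a
refinement of $\Q_j$.

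Next we show that each later merge can be matched. Let $j<i\leq r$, and
assume that some merge sequence of length $i$ ends in a refinement $\Q'$ of
$\Q_{i-1}$. Take a block $V\subseteq K_i$ of $\Q_{i-1}$. Then $V$ is
dependent within $K_i$, and both sets are unions of blocks of $\Q'$. By
Lemma~\ref{lem:exists}, $\Q'$ has a merge contained in $K_i$. Appending it
gives a sequence of length $i+1$ that ends in a refinement of $\Q_i$.

By induction there is a merge sequence of length $r+1$, which contradicts the
choice of $r$.
\end{proof}

\section{Two complete algorithms with fewer calls}

In this section, $\Sigma=\Sigma_\varphi$. For $j=1,2,3$, let $\varphi^j$ be
$\varphi$ with every $y\in\Y$ replaced by a fresh copy $y^j$. Let
$\mathbf v=(v_y)_{y\in\Y}$ and $\mathbf k=(k_y)_{y\in\Y}$ be tuples of
propositional formulae over further variables, called \emph{selectors}.
Define
\begin{align*}
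\Mix(\mathbf v)&=\bigwedge_{y\in\Y}
 \Bigl(\bigl(v_y\to\alw(y^3\leftrightarrow y^1)\bigr)\wedge
       \bigl(\neg v_y\to\alw(y^3\leftrightarrow y^2)\bigr)\Bigr),\\
\Dep(\mathbf v,\mathbf k)&=\varphi^1\wedge\varphi^2\wedge\neg\varphi^3
 \wedge\Mix(\mathbf v)\wedge
 \bigwedge_{y\in\Y}\bigl(\neg k_y\to\alw(y^1\leftrightarrow y^2)\bigr).
\end{align*}
The selectors are read only in the initial state.

\begin{lemma}
\label{lem:dep}
Fix a valuation of the selectors, and let $V$ and $K$ be the sets of those
$y$ for which $v_y$ and $k_y$, respectively, are true. Then
$\Dep(\mathbf v,\mathbf k)$ has a model with this initial valuation if and
only if $V$ is dependent within $K$.
\end{lemma}

\begin{proof}
Together with $\E$, the three copies of $\Y$ describe traces
$\alpha,\beta,\gamma$. The conjuncts say, in order, that
$\alpha\in\Sigma_\varphi$, $\beta\in\Sigma_\varphi$,
$\gamma\notin\Sigma_\varphi$, $\gamma=\mix{\alpha}{V}{\beta}$, and that
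$\alpha$ and $\beta$ differ only on $K$.
\end{proof}

\subsection*{An incremental algorithm}

Let $\Q=\{X_1,\dots,X_m\}$ be a non-empty family of disjoint subsets of $\Y$.
The function $\mathtt{FindDependent}(\Q,K)$ uses selectors $t_1,\dots,t_m$,
with $t_0$ standing for false. It sets $v_y=t_i\wedge\neg t_{i-1}$ for
$y\in X_i$, lets $v_y$ be false for all other $y$, and lets $k_y$ be true
exactly for $y\in K$. It then makes the single call
\[
\Sat\Bigl(t_m\wedge\bigwedge_{1\leq i<m}(t_i\to t_{i+1})
 \wedge\Dep(\mathbf v,\mathbf k)\Bigr).
\]
The admissible valuations of the selectors correspond to the $m$ choices
$V=X_i$. By Lemma~\ref{lem:dep}, the answer either identifies a member of
$\Q$ that is dependent within $K$ or shows that there is none. The query has
size $O(|\varphi|)$.

\medskip
\begin{algorithm}[H]
\caption{$\IDC$}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{an \ltl{} formula $\varphi$ over $\E\cup\Y$}
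\Output{the partition $\PP(\varphi)$}
$\Q\gets\{\{y_1\}\}$\;
\For{$j\gets2$ \KwTo $n$}{
 $K\gets\{y_1,\dots,y_j\}$; $B\gets\{y_j\}$\;
 \While{$\Q\neq\emptyset$ and $\mathtt{FindDependent}(\Q,K)$ returns some $X$}{
  $\Q\gets\Q\setminus\{X\}$; $B\gets B\cup X$\;
 }
 $\Q\gets\Q\cup\{B\}$\;
}
\Return $\Q$\;
\end{algorithm}

\subsection*{A logarithmic algorithm}

For $1\leq r\leq n-1$, we encode a merge sequence of length $r$ as a forest
with nodes $1,\dots,n+r$. The first $n$ nodes stand for the singletons, and
node $n+j$ stands for $K_j$. Selectors $v^s_y$ describe the set $N_s$ at node
$s$, and selectors $k^s_y$ describe the set at its parent. For $s<t$ and
$t>n$, a selector $e_{s,t}$ says that $t$ is the parent of $s$. Let $\chi_r$
be the propositional formula, of size $O(n^3)$, stating that:
\begin{itemize}
\item[(a)] $N_s=\{y_s\}$ for $s\leq n$;
\item[(b)] every node has at most one parent, and every node $t>n$ has a child;
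\item[(c)] $v^t_y\leftrightarrow\bigvee_{s<t}(e_{s,t}\wedge v^s_y)$ for all
$t>n$ and $y\in\Y$;
\item[(d)] $e_{s,t}\to(k^s_y\leftrightarrow v^t_y)$ for all $e_{s,t}$ and
$y\in\Y$.
\end{itemize}
Let $\Dep^s$ be $\Dep(\mathbf v^s,\mathbf k^s)$ written over its own fresh
copies of all non-selector variables, including those of $\E$. Put
\[
\Psi_r=\chi_r\wedge\bigwedge_{s<n+r}
 \Bigl(\bigl(\textstyle\bigvee_t e_{s,t}\bigr)\to\Dep^s\Bigr).
\]

\begin{lemma}
\label{lem:encode}
The formula $\Psi_r$ is satisfiable if and only if there is a merge sequence
of length $r$. In every model of $\Psi_r$, the sets $N_{n+1},\dots,N_{n+r}$
described by the initial state form such a sequence.
\end{lemma}

\begin{proof}
Take a model of $\Psi_r$. For $0\leq j\leq r$, let $R_j$ consist of the nodes
$s\leq n+j$ that have no parent $t\leq n+j$. By (b), the children of $n+j$
form a non-empty subset of $R_{j-1}$, and $R_j$ arises by replacing them with
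$n+j$. By (a), (c) and induction, the sets $N_s$ with $s\in R_j$ form a
partition $\Q_j$ of $\Y$. The blocks of $\Q_{j-1}$ inside $N_{n+j}$ are the
sets at the children of $n+j$. By (d) and Lemma~\ref{lem:dep}, each of them
is dependent within $N_{n+j}$. So $N_{n+j}$ is a merge of $\Q_{j-1}$.

Conversely, a merge sequence defines a forest and hence a valuation that
satisfies $\chi_r$. For every node $s$ with a parent, Lemma~\ref{lem:dep}
gives a model of $\Dep^s$ with this initial valuation. The formulae $\Dep^s$
share no non-selector variables, so these models combine into a model of
$\Psi_r$.
\end{proof}

\begin{algorithm}[H]
\caption{$\LDC$}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{an \ltl{} formula $\varphi$ over $\E\cup\Y$}
\Output{the partition $\PP(\varphi)$}
$\mathit{low}\gets0$; $\mathit{high}\gets n-1$;
$\Q\gets\{\{y\}\mid y\in\Y\}$\;
\While{$\mathit{low}<\mathit{high}$}{
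 $r\gets\lceil(\mathit{low}+\mathit{high})/2\rceil$\;
 \eIf{$\Sat(\Psi_r)$ returns a model}{
  $\Q\gets$ the partition in which its merge sequence ends\;
  $\mathit{low}\gets r$\;
 }{
  $\mathit{high}\gets r-1$\;
 }
}
\Return $\Q$\;
\end{algorithm}

\subsection*{Example~\ref{ex:running} revisited}

Here $n=4$, so $\LDC$ begins with $\Psi_2$. This formula is satisfiable by
Example~\ref{ex:merge}. The next query, $\Psi_3$, is unsatisfiable: a
sequence of length $3$ would have maximum length and end in $\{\Y\}$,
contrary to Lemma~\ref{lem:longest}. The first answer therefore encodes a
longest sequence, and $\LDC$ returns $\{\{a,b\},\{c,d\}\}$ after two calls.

\subsection*{Correctness of the two algorithms}

\begin{theorem}
\label{thm:upper}
For every \ltl{} formula $\varphi$, both $\IDC$ and $\LDC$ return the
partition of $\Y$ into minimal independent sets, in polynomial time apart
from the calls to the model checker.
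\begin{itemize}
\item[(i)] $\IDC$ makes at most $2n-2$ calls. Each has three copies of
$\varphi$ and size $O(|\varphi|)$.
\item[(ii)] $\LDC$ makes at most $\clog$ calls. Each has at most $6(n-1)$
copies of $\varphi$ and size $O(n|\varphi|+n^3)$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), initially $\Q=\PP_{\{y_1\}}$. Iteration $j$ keeps the blocks that
are independent within $\{y_1,\dots,y_j\}$ and joins all the others with
$y_j$. By Lemma~\ref{lem:step} and induction, it ends with
$\Q=\PP_{\{y_1,\dots,y_j\}}$. Each of the $n-1$ iterations receives at most
one answer \emph{none}. Every other call removes a block from $\Q$. In total,
$n$ blocks are inserted and at least one remains, so there are at most $n-1$
removals.

For (ii), let $\rho$ be the maximum length of a merge sequence. A prefix of a
merge sequence is a merge sequence, so by Lemma~\ref{lem:encode} the formula
$\Psi_r$ is satisfiable exactly when $r\leq\rho$. The loop thus preserves two
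facts: $\mathit{low}\leq\rho\leq\mathit{high}$, and some merge sequence of
length $\mathit{low}$ ends in $\Q$. On termination $\mathit{low}=\rho$, and
$\Q=\PP(\varphi)$ by Lemma~\ref{lem:longest}. Binary search over $n$ values
takes at most $\clog$ steps, and $\Psi_r$ has $3(n+r-1)\leq6(n-1)$ copies of
$\varphi$.

Both algorithms read only the initial state of each model they receive, so
the remaining work is polynomial.
\end{proof}

\begin{corollary}
For propositional $\varphi$, the existence of an independent set other than
$\emptyset$ and $\Y$ can be decided in polynomial time with $\clog+1$ yes/no
queries to an NP oracle.
\end{corollary}

\begin{proof}
Only initial states matter, so we may delete the operators $\alw$ from
$\Psi_r$. Binary search finds $\rho$ from yes/no answers. If $\rho=0$, all
singletons are independent. Otherwise, by Lemma~\ref{lem:longest}, it remains
to ask whether $\Psi_\rho$ has a model with $N_{n+\rho}\neq\Y$.
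\end{proof}

\section{A matching lower bound for black-box algorithms}

A lower bound on the number of calls requires some restriction on the
queries. The partition $\PP(\varphi)$ is computable in polynomial space, and
such a computation can be simulated by a single \ltl{} formula \citep{SC85}.
That formula treats the text of $\varphi$ as the input of a Turing machine.
We consider instead algorithms that use $\varphi$ as a subformula.

\begin{definition}[Black-box algorithm]
A scheme is an \ltl{} formula, over any variables, that may use an extra
connective $\Phi$ of arity $|\E|+n$. For a scheme $\Psi$, the formula
$\Psi[\varphi]$ is obtained by replacing each occurrence of $\Phi$, innermost
first, by $\varphi$ with the arguments substituted for its variables.

A black-box algorithm is a deterministic algorithm that receives $\E$, $\Y$
and a bound $b\geq|\varphi|$, and accesses $\varphi$ only through calls
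$\Sat(\Psi[\varphi])$. Each scheme has at most $\pi(b)$ occurrences of
$\Phi$, for a fixed polynomial $\pi\geq1$. The algorithm is complete if it
returns $\PP(\varphi)$ whichever models the calls supply.
\end{definition}

Occurrences of $\Phi$ may be nested, may lie under temporal operators, and
may have temporal arguments. Neither the running time nor the rest of a
scheme is bounded. The algorithms $\IDC$ and $\LDC$ are complete black-box
algorithms, and so is $\NDC$ once its choices are fixed.

We now construct the hard inputs. Let $\E=\{p\}$ and $\ell\geq1$. Let $W$
contain one word from each rotation class of $\{0,1\}^\ell$, so that
$|W|\geq2^\ell/\ell$. An infinite binary sequence has \emph{code} $w\in W$ if
$w^\omega$ is one of its suffixes. Two codes of one sequence would be
rotations of each other, so there is at most one. Passing to a suffix changes
neither the existence nor the value of the code. Let $\lambda_w$ say that the
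first $\ell$ values of $p$ spell $w$. Then
\[
\mu_w=\ev\bigl(\lambda_w\wedge\alw(p\leftrightarrow\nx^\ell p)\bigr)
\]
says that the values of $p$ have code $w$, and it can be written in size
$O(\ell)$.

A \emph{matching} is a set $S\subseteq W\times\{1,\dots,n-1\}$ in which no
code and no index occurs twice. It defines the formula
\[
\varphi_S=\bigwedge_{(w,i)\in S}
 \bigl(\mu_w\to(y_i\leftrightarrow y_{i+1})\bigr).
\]

\begin{lemma}
\label{lem:blocks}
The partition $\PP(\varphi_S)$ has $n-|S|$ blocks.
\end{lemma}

\begin{proof}
Suppose that $V$ separates $y_i$ from $y_{i+1}$ for some $(w,i)\in S$. Let
$p$ follow $w^\omega$. Setting all system variables true gives a model, and
so does setting them all false, but their mixture along $V$ is not a model.
If $V$ separates no such pair, each conjunct mentions system variables from
one side only, so $V$ is independent. The blocks are therefore the components
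of a forest with $n$ vertices and $|S|$ edges.
\end{proof}

Along a given trace, each occurrence of $\Phi$ reveals information about at
most one code. For $D\subseteq W$, let $S_D$ be the set of pairs of $S$ whose
code is in $D$.

\begin{lemma}
\label{lem:observe}
Let $\Psi$ be a scheme with $c$ occurrences of $\Phi$, let $\tau$ be a trace,
and let $T$ be a matching. There is $D\subseteq W$ with $|D|\leq c$ such
that, for every matching $T'$ with $T'_D=T_D$, we have
$\tau\models\Psi[\varphi_{T'}]$ if and only if $\tau\models\Psi[\varphi_T]$.
\end{lemma}

\begin{proof}
Consider each occurrence $\Phi(\psi_0,\dots,\psi_n)$, where $\psi_0$ is the
argument for $p$. If the sequence of truth values of $\psi_0[\varphi_T]$
along $\tau$ has a code, put it in $D$. Let $T'_D=T_D$. We show by induction
that every subscheme has the same value under $\varphi_T$ and $\varphi_{T'}$
at every position of $\tau$.

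Only the case $\Phi(\psi_0,\dots,\psi_n)$ needs an argument. By induction,
the values of the arguments define the same trace $\alpha$ over $\{p\}\cup\Y$
under both substitutions. At position $t$, we must compare $\varphi_T$ and
$\varphi_{T'}$ on the suffix of $\alpha$ that starts at $t$. On this suffix,
$\mu_w$ is false for every $w\notin D$. The two formulae have the same
conjuncts with $w\in D$, so their values agree.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $n\geq2$. On inputs with one environment variable and $n$ system
variables, every complete black-box algorithm has
\begin{itemize}
\item[(i)] a run with at least $\clog$ calls, and
\item[(ii)] a run whose schemes have at least $n-1$ occurrences of $\Phi$ in
total.
\end{itemize}
In particular, it needs at least $(n-1)/c$ calls in the worst case if each
scheme has at most $c$ occurrences.
\end{theorem}

\begin{proof}
The formulae $\varphi_S$ have a common size bound $b=O(n\ell)$, which we give
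to the algorithm. Choose $\ell$ so large that $|W|>n\,\pi(b)$.

An adversary maintains a matching $S$, a set $F\subseteq W$ containing the
codes of $S$, and an integer $u$ with $|S|\leq u\leq n-1$. Initially
$S=F=\emptyset$ and $u=n-1$. A \emph{candidate} is a matching $T$ with
$T_F=S$ and $|T|\leq u$. The invariant is that, for every candidate $T$, all
answers given so far are legitimate on input $\varphi_T$. Note that $S$ is
always a candidate.

Given a scheme $\Psi$, the adversary picks a threshold $h$ with
$|S|\leq h\leq u$ and proceeds as follows.
\begin{itemize}
\item Suppose that $\Psi[\varphi_T]$ is satisfiable for some candidate $T$
with $|T|\leq h$. The adversary returns an ultimately periodic model $\tau$
and takes the set $D$ of Lemma~\ref{lem:observe}. It replaces $F$ by
$F\cup D$ and $S$ by $T_{F\cup D}$. Every new candidate $T'$ is an old
candidate and satisfies $T'_D=T_D$, so $\tau\models\Psi[\varphi_{T'}]$.
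\item Otherwise, it answers \emph{none} and replaces $u$ by $h$.
\end{itemize}
Both cases preserve the invariant.

Let $\delta=u-|S|$. The algorithm cannot stop while $\delta\geq1$ and
$F\neq W$. Indeed, there are then a code $w\notin F$ and an index $i$ not
used by $S$. Both $S$ and $S\cup\{(w,i)\}$ are candidates, and they require
different outputs by Lemma~\ref{lem:blocks}.

For (i), always take $h=|S|+\lfloor\delta/2\rfloor$. In both cases, the new
value of $\delta$ is at least $\lfloor\delta/2\rfloor$. After $q<\clog$
calls, we have $\delta\geq\lfloor(n-1)/2^q\rfloor\geq1$ and
$|F|\leq q\,\pi(b)<|W|$. So another call is needed.

For (ii), always take $h=u$, so that $u$ remains $n-1$. While fewer than
$n-1$ occurrences have been used, $|S|\leq|F|<n-1<|W|$, and the algorithm
cannot stop.
\end{proof}

\section{Independence with respect to winning strategies}

Following \citet{OHB23}, let
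\[
\SW=\{\sigma^{\theta,E}\mid\theta\text{ is winning for }\varphi,\
 E\in(2^\E)^\omega\}.
\]

\begin{definition}[Strategy independence]
A set $V\subseteq\Y$ is strategy independent in $\varphi$ if it is
independent in $\SW$. The partition of $\Y$ into minimal non-empty strategy
independent sets is denoted by $\PW(\varphi)$.
\end{definition}

This partition exists by Lemma~\ref{lem:algebra}. The definition can also be
phrased directly in terms of strategies. Let $\mix{\theta}{V}{\eta}$ be the
strategy that sets $V$ as $\theta$ does and $\overline V$ as $\eta$ does.

\begin{lemma}
\label{lem:strat}
A set $V$ is strategy independent if and only if $\mix{\theta}{V}{\eta}$ is
winning whenever $\theta$ and $\eta$ are. Every set independent in $\varphi$
is strategy independent.
\end{lemma}

\begin{proof}
On a play $E$, the strategy $\mix{\theta}{V}{\eta}$ produces the trace
$\mix{\sigma^{\theta,E}}{V}{\sigma^{\eta,E}}$. Let $\theta$ and $\eta$ be
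winning. If $V$ is independent in $\SW$ or in $\Sigma_\varphi$, all these
traces satisfy $\varphi$, so the mixed strategy wins. Conversely, two traces
of $\SW$ that agree on $\E$ have the form $\sigma^{\theta,E}$ and
$\sigma^{\eta,E}$ with $\theta,\eta$ winning. If $\mix{\theta}{V}{\eta}$
wins, their mixture lies in $\SW$.
\end{proof}

Consequently, $\PW(\varphi)$ refines $\PP(\varphi)$. It is the finest
partition for which each block can follow a winning strategy of its own
choice and the combination still wins.

\begin{example}
Let $\E=\{p\}$, $\Y=\{a,b\}$ and
\[
\varphi=\alw\bigl((\neg p\to\alw\neg b)\wedge(p\to(\alw a\vee\alw b))\bigr).
\]
\citet{OHB23} show that $\PP(\varphi)=\{\{a,b\}\}$. If a strategy sets $a$
false at or after an occurrence of $p$, the environment defeats it by playing
$\neg p$ next. The winning strategies are therefore exactly those of
$\alw(\neg p\to\alw\neg b)\wedge\alw(p\to\alw a)$, and
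$\PW(\varphi)=\{\{a\},\{b\}\}$.
\end{example}

\subsection*{Games for dependence and independence}

To refute strategy independence, the system must run two winning strategies
and exhibit one play on which their mixture loses. As in \citet{BSK17}, it
announces this play through extra outputs. Let $Z$ consist of the variables
$y^1,y^2,y^3$ for $y\in\Y$ and of new variables $\hat p$ for $p\in\E$. Define
\[
\Gamma(\mathbf v)=\Mix(\mathbf v)\wedge\nx\varphi^1\wedge\nx\varphi^2\wedge
 \Bigl(\bigl(\alw\textstyle\bigwedge_{p\in\E}
 (\hat p\leftrightarrow\nx p)\bigr)\to\nx\neg\varphi^3\Bigr).
\]
We write $\Gamma_V$ when $\mathbf v$ is the tuple of truth constants that
describes $V$. In $\Gamma_V$, the environment controls $\E$ and the system
controls $Z$.

To exchange the players, obtain $\widetilde\Gamma(\mathbf v)$ from
$\Gamma(\mathbf v)$ as follows. Replace each $p\in\E$ by a new system
variable $\tilde p$, and each $z\in Z$ by $\nx\tilde z$, where $\tilde z$ is
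a new environment variable. The sets of new variables are $\widetilde\E$ and
$\widetilde Z$, and $\widetilde\Gamma_V$ is defined like $\Gamma_V$. In the
proofs below, we identify a set of copies with the corresponding set of
original variables.

\begin{lemma}
\label{lem:games}
Let $V\subseteq\Y$.
\begin{itemize}
\item[(i)] $\Gamma_V$ is realisable if and only if $V$ is not strategy
independent.
\item[(ii)] $\neg\widetilde\Gamma_V$ is realisable if and only if $V$ is
strategy independent.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), suppose that $V$ is not strategy independent. By
Lemma~\ref{lem:strat}, there are winning $\theta,\eta$ and a play $E$ on
which $\mix{\theta}{V}{\eta}$ loses. Against a play $F$, the system acts as
follows. In every round $t$, it sets the variables $\hat p$ according to
$E_t$. In round $0$, it sets the three copies of $\Y$ to false. In round
$t\geq1$, it sets them to the values of $\theta$, $\eta$ and
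$\mix{\theta}{V}{\eta}$ on $F_1\cdots F_t$. The first three conjuncts of
$\Gamma_V$ then hold. If the premise of the last conjunct holds, then
$F_1F_2\cdots=E$, so its conclusion holds too.

Conversely, let $\xi$ win $\Gamma_V$. For $h\in(2^\E)^+$, let $\theta_j(h)$
be the value of the $j$th copy of $\Y$ in $\xi(\emptyset\cdot h)$. By the
first three conjuncts, $\theta_1$ and $\theta_2$ win $\varphi$ and
$\theta_3=\mix{\theta_1}{V}{\theta_2}$. Define $F_0=\emptyset$ and
$F_{t+1}=\{p\mid\hat p\in\xi(F_0\cdots F_t)\}$. On $F$, the premise of the
last conjunct holds, so $\theta_3$ loses on $F_1F_2\cdots$. By
Lemma~\ref{lem:strat}, $V$ is not strategy independent.

For (ii), take a trace over $\widetilde\E\cup\widetilde Z$. Form a trace over
$\E\cup Z$ whose state $t$ consists of the values of $\widetilde\E$ in round
$t$ and those of $\widetilde Z$ in round $t+1$. The first trace satisfies
$\widetilde\Gamma_V$ exactly when the second satisfies $\Gamma_V$. Hence a
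counterstrategy $\kappa$ for $\Gamma_V$ gives the winning strategy
$Y_0\cdots Y_t\mapsto\kappa(Y_1\cdots Y_t)$ for $\neg\widetilde\Gamma_V$.
Likewise, a winning strategy $\xi$ for $\neg\widetilde\Gamma_V$ gives the
counterstrategy $h\mapsto\xi(\emptyset\cdot h)$ for $\Gamma_V$. By
determinacy, $\neg\widetilde\Gamma_V$ is realisable exactly when $\Gamma_V$
is not. Now apply (i).
\end{proof}

\subsection*{A complete algorithm with one synthesis call}

We combine these games into one. The system first proposes a graph on $\Y$.
The environment then names a set $V$. If an edge leaves $V$, the system must
win the dependence game for $V$. Otherwise, it must win the independence
game.

Take a new system variable $g_{xy}$ for each two-element set
$\{x,y\}\subseteq\Y$, and a new environment variable $v_y$ for each $y\in\Y$.
Put
\begin{align*}
\Cut&=\bigvee_{\{x,y\}}\bigl(g_{xy}\wedge(v_x\leftrightarrow\neg v_y)\bigr),\\
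\Theta&=\bigwedge_{\{x,y\}}(g_{xy}\leftrightarrow\nx g_{xy})\ \wedge\
 \nx\Bigl(\bigl(\Cut\to\Gamma(\mathbf v)\bigr)\wedge
 \bigl(\neg\Cut\to\neg\widetilde\Gamma(\mathbf v)\bigr)\Bigr).
\end{align*}
The environment controls $\E$, $\widetilde Z$ and the $v_y$. The system
controls $Z$, $\widetilde\E$ and the $g_{xy}$. The formula $\Theta$ has six
copies of $\varphi$ and size $O(|\varphi|+n^2)$. It reads the $v_y$ only in
round $1$.

\begin{theorem}
\label{thm:strategy}
For every \ltl{} formula $\varphi$, the formula $\Theta$ is realisable. If
$\xi$ is any winning strategy for $\Theta$, then $\PW(\varphi)$ consists of
the connected components of the graph on $\Y$ whose edges are the sets
$\{x,y\}$ with $g_{xy}\in\xi(\emptyset)$. Hence one call to a synthesis tool
computes $\PW(\varphi)$.
\end{theorem}

\begin{proof}
Let the system set $g_{xy}$, in every round, exactly when $x$ and $y$ lie in
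the same block of $\PW(\varphi)$. Before its move in round $1$, it learns the
set $V$ described by the $v_y$ in that round. The formula $\Cut$ holds there
exactly when $V$ is not a union of blocks, that is, when $V$ is not strategy
independent. By Lemma~\ref{lem:games}, the system has a winning strategy for
$\Gamma_V$ if $\Cut$ holds, and for $\neg\widetilde\Gamma_V$ otherwise. It
follows this strategy from round $1$ onwards and so wins $\Theta$.

Now let $\xi$ win $\Theta$, let $H$ be the graph in the statement, and fix
$V\subseteq\Y$. Consider the plays in which the environment chooses
$\emptyset$ in round $0$ and makes the $v_y$ describe $V$ in all later
rounds. By the first conjunct of $\Theta$, on each of these plays $\Cut$
holds in round $1$ exactly when an edge of $H$ leaves $V$.

Suppose that such an edge exists. Keep $\widetilde Z$ false and let $\E$ vary
freely from round $1$. The values that $\xi$ gives to $Z$ from round $1$ form
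a winning strategy for $\Gamma_V$, so $V$ is not strategy independent. If
there is no such edge, keep $\E$ false and let $\widetilde Z$ vary instead.
The values given to $\widetilde\E$ from round $1$ form a winning strategy for
$\neg\widetilde\Gamma_V$, so $V$ is strategy independent.

The strategy independent sets are thus exactly the unions of components of
$H$, and the minimal non-empty ones are the components.
\end{proof}

Finally, the complexity of synthesis cannot be avoided, even if a winning
strategy and the output of $\NDC$ are already known.

\begin{theorem}
\label{thm:hard}
Deciding whether $\PW(\varphi)=\PP(\varphi)$ is 2EXPTIME-complete. It remains
hard under the promise that the constant strategy $\emptyset$ is winning,
that $\PP(\varphi)=\{\Y\}$, and that $\PW(\varphi)$ is either $\{\Y\}$ or the
partition into singletons.
\end{theorem}

\begin{proof}
Membership follows from Theorems~\ref{thm:upper} and~\ref{thm:strategy}. For
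hardness, we reduce from the realisability of a formula $\psi$. By adding
unused variables, we may assume that $n\geq2$. We may also assume that $\psi$
is satisfiable, because replacing it by $\psi\vee q$, for a fresh environment
variable $q$, does not affect realisability. Let
\[
\varphi=\Bigl(\bigwedge_{y\in\Y}\neg y\Bigr)\vee
 \Bigl(\nx\psi\wedge\bigwedge_{y\in\Y}y\Bigr).
\]
The constant strategy $\emptyset$ wins. Take a model of the second disjunct,
and the model with the same environment play in which all system variables
are false. For $\emptyset\neq V\neq\Y$, their mixture along $V$ violates both
disjuncts in the initial state. So $\PP(\varphi)=\{\Y\}$.

If $\psi$ is realisable, some winning strategy for $\varphi$ sets all of $\Y$
in round $0$. Its mixture with the constant strategy along any such $V$
loses, so $\PW(\varphi)=\{\Y\}$.

Suppose that $\psi$ is unrealisable. No winning strategy $\theta$ has
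$\theta(E_0)=\Y$ for any $E_0$, since $h\mapsto\theta(E_0\cdot h)$ would then
win $\psi$. The winning strategies are therefore exactly those that always
answer $\emptyset$ in round $0$. They are closed under all mixtures, so
$\PW(\varphi)$ consists of singletons by Lemma~\ref{lem:strat}.
\end{proof}

\section{Conclusion}

The minimal independent sets of a specification are the outcome of any
longest merge sequence. Together with an adversary argument, this shows that
deterministic black-box decomposition takes exactly $\clog$ calls to a model
checker in the worst case. If each query is limited to three copies of the
specification, as in $\NDC$, it takes $\Theta(n)$ calls. For winning
strategies, one synthesis call gives the minimal sets, and testing whether
they improve on the trace-based sets is 2EXPTIME-complete. This confirms the
expectation of \citet{OHB23} about the cost of that problem.

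We have not determined the optimal number of calls for intermediate numbers of
copies per query. Nor have we evaluated the algorithms experimentally. Since
its queries are as small as those of $\NDC$ up to a constant factor, $\IDC$
is the natural one to implement first.

\begin{thebibliography}{99}

\bibitem[Akshay et~al.(2024)]{ABCF24}
Akshay, S., Basa, E., Chakraborty, S., Fried, D., 2024.
On dependent variables in reactive synthesis. arXiv:2401.11290.

\bibitem[Beeri et~al.(1977)]{BFH77}
Beeri, C., Fagin, R., Howard, J.H., 1977.
A complete axiomatization for functional and multivalued dependencies in
database relations. In: Proc. SIGMOD, pp. 47--61.

\bibitem[Beigel(1991)]{B91}
Beigel, R., 1991. Bounded queries to SAT and the Boolean hierarchy.
Theoretical Computer Science 84, 199--223.

\bibitem[Bloem et~al.(2017)]{BSK17}
Bloem, R., Schewe, S., Khalimov, A., 2017.
CTL* synthesis via LTL synthesis. arXiv:1711.10636.

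\bibitem[B\"uchi and Landweber(1969)]{BL69}
B\"uchi, J.R., Landweber, L.H., 1969.
Solving sequential conditions by finite-state strategies.
Transactions of the AMS 138, 295--311.

\bibitem[Emelyanov and Ponomaryov(2020)]{EP20}
Emelyanov, P., Ponomaryov, D., 2020.
The complexity of AND-decomposition of Boolean functions.
Discrete Applied Mathematics 280, 113--132.

\bibitem[Fagin(1977)]{F77}
Fagin, R., 1977. Multivalued dependencies and a new normal form for
relational databases. ACM Transactions on Database Systems 2, 262--278.

\bibitem[Finkbeiner et~al.(2022)]{FGP22}
Finkbeiner, B., Geier, G., Passing, N., 2022.
Specification decomposition for reactive synthesis.
Innovations in Systems and Software Engineering. arXiv:2103.08459.

\bibitem[Finkbeiner and Passing(2020)]{FP20}
Finkbeiner, B., Passing, N., 2020.
Dependency-based compositional synthesis. arXiv:2007.06941.

\bibitem[Iannopollo(2018)]{I18}
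Iannopollo, A., 2018. A Platform-Based Approach to Verification and Synthesis
of Linear Temporal Logic Specifications. Ph.D. thesis, University of
California, Berkeley. Report UCB/EECS-2018-173.

\bibitem[Iannopollo et~al.(2024)]{I24}
Iannopollo, A., Incer, I., Sangiovanni-Vincentelli, A.L., 2024.
Synthesizing LTL contracts from component libraries using rich
counterexamples. Science of Computer Programming.

\bibitem[Lee et~al.(2008)]{LJH08}
Lee, R.-R., Jiang, J.-H.R., Hung, W.-L., 2008.
Bi-decomposing large Boolean functions via interpolation and satisfiability
solving. In: Proc. DAC.

\bibitem[Marques-Silva and Janota(2014)]{MJ14}
Marques-Silva, J., Janota, M., 2014.
On the query complexity of selecting few minimal sets. ECCC Report TR14-031.

\bibitem[Oca et~al.(2023)]{OHB23}
Oca, J., Hermo, M., Bolotov, A., 2023.
A correct algorithm for identifying independent variable sets in reactive
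systems. arXiv:2307.00540.

\bibitem[Olteanu et~al.(2008)]{OKA08}
Olteanu, D., Koch, C., Antova, L., 2008.
World-set decompositions: expressiveness and efficient algorithms.
Theoretical Computer Science 403, 265--284.

\bibitem[Pnueli and Rosner(1989)]{PR89}
Pnueli, A., Rosner, R., 1989. On the synthesis of a reactive module.
In: Proc. POPL, pp. 179--190.

\bibitem[Rosner(1992)]{R92}
Rosner, R., 1992. Modular Synthesis of Reactive Systems. Ph.D. thesis,
Weizmann Institute of Science.

\bibitem[Sistla and Clarke(1985)]{SC85}
Sistla, A.P., Clarke, E.M., 1985. The complexity of propositional linear
temporal logics. Journal of the ACM 32, 733--749.

\end{thebibliography}

\end{document}
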